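# A Short Proof of the Inconsistency Theorem for Concave Surrogate Losses in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal health records allow one to learn dynamic treatment regimes (DTRs) by maximizing a surrogate of the discontinuous value function. Laha, Sonabend-W, Mukherjee and Cai (2024) state that no smooth, strictly concave, above-bounded surrogate is Fisher consistent for two stages. We prove their theorem, for all concave surrogates, by one application of Jensen's inequality. This proof uses the fact that their value function gives no credit to a zero score. We therefore also treat the convention in which a zero score is assigned a treatment. Under that convention, a half-page argument proves inconsistency when one second derivative of the surrogate is non-zero at the origin. Some such condition is unavoidable: we exhibit a surrogate that meets every hypothesis of the original theorem and is Fisher consistent once ties are broken. Finally, we give a short proof of the same authors' regret bound for products of sigmoids.

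## 1. Introduction

Patients with a chronic or rapidly evolving illness are treated repeatedly, and each decision can draw on the record accumulated so far. A rule for making these decisions is called a dynamic treatment regime. Regression methods such as Q-learning estimate the best regime through models for the outcomes. Direct search methods instead maximize an inverse-probability-weighted estimate of its value (Zhao et al., 2015). Since that objective is discontinuous, it is replaced by a surrogate, and one must check that maximizing the surrogate still leads to an optimal regime. This property is Fisher consistency.

With a single stage, many concave surrogates have this property (Bartlett et al., 2006). Laha et al. (2024), henceforth LSMC, found that two stages behave differently. Their main negative result, which we call Theorem A, is the following.

**Theorem A** (LSMC, Theorem 1). *Let $\psi$ be closed, strictly concave and bounded above. Assume that on the interior of its domain $\psi$ is twice continuously differentiable and $\psi_{12}$ is continuously differentiable. Then $\psi$ is not Fisher consistent for the two-stage problem.*

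LSMC explain that the main obstacle in their proof is that the maximizers of the surrogate value are only implicitly defined. We avoid this obstacle by fixing the maximizer first and then choosing rewards that make it optimal.

### 1.1. Main contributions

**Concave losses.** Theorem 1(a) proves Theorem A, with the definitions of LSMC, assuming only concavity. Theorem 1(b) proves inconsistency when zero scores are assigned a treatment, under a curvature condition at the origin. Neither part needs closedness, boundedness, third derivatives or the implicit function theorem.

**A concave Fisher consistent surrogate.** Theorem 2 shows that Theorem A becomes false if zero scores are assigned a treatment and no hypothesis is added. Thus the use of zero scores in Theorem 1(a) cannot be avoided, and the curvature condition in Theorem 1(b) cannot be dropped.

**Products of sigmoids.** Theorem 3 is the main positive result of LSMC. We derive it in a few lines by viewing the surrogate as a randomized regime.

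Section 2 sets up the problem and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 concludes. The proofs are in the Supplement at the end of the paper. Supplement A contains the whole proof of Theorem 1 and does not depend on the later parts.

### 1.2. Notation

A concave function $\psi$ maps $\mathbb R^2$ to $[-\infty,\infty)$, and $\operatorname{dom}\psi=\{\psi>-\infty\}$. Subscripts on $\psi$ denote partial derivatives, so that $\psi_{22}=\partial^2\psi/\partial y^2$. We set $\operatorname{sign}(x)=1$ for $x\ge0$ and $\operatorname{sign}(x)=-1$ otherwise.

## 2. Mathematical formalism

We observe $(O_1,A_1,Y_1,O_2,A_2,Y_2)\sim\mathbb P$, with covariates $O_t$, treatments $A_t\in\{\pm1\}$ and outcomes $Y_t$. The histories are $H_1=O_1$ and $H_2=(O_1,A_1,Y_1,O_2)$. We abbreviate the propensity score $\pi_t(A_t\mid H_t)$ to $\pi_t$.

We work under Assumptions I–IV of LSMC:

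- **I.** The propensity scores of both treatments are bounded away from zero.
- **II–III.** Consistency and sequential ignorability hold. These serve only to give the value its causal meaning.
- **IV.** $Y_1+Y_2$ is integrable, and the conditional means defining the treatment effects are finite.

As in LSMC, outcomes are taken to be positive throughout.

For a pair $f=(f_1,f_2)$ of measurable real-valued scores, LSMC define the value and the surrogate value by

$$
V(f)=\mathbb E\left[\frac{(Y_1+Y_2)\,1[A_1f_1(H_1)>0]\,1[A_2f_2(H_2)>0]}{\pi_1\pi_2}\right],
$$

$$
V_\psi(f)=\mathbb E\left[\frac{(Y_1+Y_2)\,\psi\big(A_1f_1(H_1),A_2f_2(H_2)\big)}{\pi_1\pi_2}\right].
$$

A zero score earns nothing under $V$. It is also natural to consider the value of the regime $(\operatorname{sign}f_1,\operatorname{sign}f_2)$, namely

$$
V^{s}(f)=V(\operatorname{sign}f_1,\operatorname{sign}f_2).
$$

The functionals $V$ and $V^s$ agree on scores without zeros, and they have the same supremum $V^*$. Let $V_\psi^*=\sup_fV_\psi(f)$.

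## 3. Fisher consistency

**Definition 1.** The surrogate $\psi$ is *Fisher consistent for $V$* if, for every $\mathbb P$ as above, $V_\psi(f_n)\to V_\psi^*$ implies $V(f_n)\to V^*$. Fisher consistency *for $V^s$* is defined in the same way.

Fisher consistency for $V$ is Definition 1 of LSMC, and hence is the notion in Theorem A.

### 3.1. Concave surrogates

Suppose that one first-stage treatment leads to a choice between the rewards $1+\varepsilon$ and $1-\varepsilon$. An optimal regime values this treatment at $1+|\varepsilon|$, which has a kink at $\varepsilon=0$. A smooth surrogate with non-zero curvature responds differentiably to $\varepsilon$ and misses the kink. Part (b) of the next theorem makes this precise.

**Theorem 1.** *Let $\psi$ be concave.*

*(a) $\psi$ is not Fisher consistent for $V$. In particular, Theorem A holds.*

*(b) If the origin is interior to $\operatorname{dom}\psi$, assume that $\psi$ is twice continuously differentiable near the origin and that $\psi_{22}(0,0)\neq0$. Then $\psi$ is not Fisher consistent for $V^s$ either.*

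Theorem 1 is proved in Supplement A. Part (b) covers every $\psi$ in Theorem A whose Hessian is negative definite. It also covers the three examples listed by LSMC:

- the exponential loss $-e^{-x-y}$;
- the logistic loss $-\log(1+e^{-x}+e^{-y})$;
- the negative definite quadratics.

When the origin is interior to the domain, the failing sequence in part (b) has no zero scores, so the failure occurs under every rule for breaking ties.

### 3.2. A concave Fisher consistent surrogate

Strict concavity does not imply $\psi_{22}(0,0)\ne0$, and this gap matters. With $r=\sqrt{x^2+y^2}$, define

$$
\psi^\circ(x,y)=x(1+r^3)+24y-6r^4 .
$$

**Theorem 2.** *The function $\psi^\circ$ is strictly concave, bounded above and three times continuously differentiable on $\mathbb R^2$, so it satisfies the hypotheses of Theorem A. For every $\mathbb P$ there is a constant $K$ such that*

$$
V^*-V^s(f)\le K\big(V^*_{\psi^\circ}-V_{\psi^\circ}(f)\big)^{1/2}
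$$

*whenever $V^*_{\psi^\circ}-V_{\psi^\circ}(f)\le1$. Hence $\psi^\circ$ is Fisher consistent for $V^s$.*

The proof is in Supplement C. In the example preceding Theorem 1, the best second-stage score at $x=0$ is $y=\varepsilon^{1/3}$. The first-stage slope there is $\psi_1^\circ(0,\pm y)=1+|\varepsilon|$, so this surrogate reproduces the kink exactly.

**Remark 1** (Zero scores are needed for Theorem A). By Theorem 2, every maximizing sequence for $V_{\psi^\circ}$ whose scores have no zeros satisfies $V(f_n)\to V^*$. With positive outcomes, therefore, any proof of Theorem A in its stated generality must use zero scores.

### 3.3. Products of sigmoids

**Theorem 3** (LSMC, Theorem 3). *Let $\phi$ be positive and strictly increasing, with $\phi(x)+\phi(-x)=C_\phi$ for all $x$ and $\phi(x)\to C_\phi$ as $x\to\infty$. If $\psi(x,y)=\phi(x)\phi(y)$, then for every $f$,*

$$
V^*-V^s(f)\le \frac{4}{C_\phi^2}\big(V_\psi^*-V_\psi(f)\big).
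$$

The proof is in Supplement B.

**Remark 2** (The two conventions). Theorem 3 has to be read with $V^s$, or with scores that have no zeros. Indeed, if the total reward is constant, then $V_\psi$ is constant for these surrogates, whereas $V(0)=0$. Theorem A, on the other hand, holds as stated only for $V$. Theorem 1(b) is the negative result that holds under the same convention as Theorem 3.

## 4. Connection to related literature

**Comparison with LSMC.** Theorem A and Theorem 3 are due to LSMC. So are two ideas that we use: testing consistency on distributions with deterministic intermediate data, and tracing the failure to the non-smoothness of the maximum. Their proofs appear in a separate supplement, which we have not consulted. Our comparison rests on the account in their main text, where the smoothness assumptions serve to characterize implicitly defined maximizers. Here the rewards are given by explicit formulas, and optimality is checked from the gradient.

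**Other work.** Laha et al. (2025) study several treatments per stage. They give an inconsistency theorem for smooth concave losses that are permutation equivariant and based on relative margins. They also characterize Fisher consistency among non-negative separable surrogates. We use neither result, and we have not checked the hypotheses of the former against $\psi^\circ$.

The role of the derivative at the origin goes back to Bartlett et al. (2006). Lemma 1 below is the standard performance difference identity (Kakade and Langford, 2002; Murphy, 2005), which we prove for completeness. Reading a sigmoid as an action probability is customary in policy gradient methods (Williams, 1992). We know of no earlier concave surrogate that is Fisher consistent for $V^s$.

## 5. Discussion

Once ties are broken, concavity alone does not rule out Fisher consistency for two stages. It is ruled out by concavity together with smoothness and non-zero second-stage curvature at the origin. We make no claim that $\psi^\circ$ performs well in finite samples or over restricted classes of scores. We also leave open whether a similar construction exists for three or more stages.

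## Supplement

### A. Proof of Theorem 1

Take constant covariates, and let $A_1,A_2$ be independent fair signs. Given $a,b,c,d>0$, let $Y_1=\min(a,b,c,d)/2$ and define $Y_2$ by

$$
Y_1+Y_2=a,\ b,\ c,\ d\quad\text{when}\quad (A_1,A_2)=(1,1),\ (1,-1),\ (-1,1),\ (-1,-1),
$$

respectively. This is a randomized trial with positive, bounded outcomes, so Assumptions I–IV hold.

A pair of scores is now a triple $(x,y,z)$. Here $x=f_1$, while $y$ and $z$ are the values of $f_2$ after $A_1=1$ and $A_1=-1$. We have $V^*=\max(a,b,c,d)$, and $V_\psi$ is the concave function

$$
F(x,y,z)=a\,\psi(x,y)+b\,\psi(x,-y)+c\,\psi(-x,z)+d\,\psi(-x,-z).
$$

**Part (a).** Take $a=b=c=d=1$. The four arguments of $\psi$ average to the origin, so Jensen's inequality gives

$$
F(x,y,z)\le4\psi(0,0)=F(0,0,0).
$$

Hence the constant sequence $f_n=0$ has $V_\psi(f_n)=V_\psi^*$, but $V(f_n)=0<1=V^*$. ∎

**Part (b).** Suppose first that the origin is interior to $\operatorname{dom}\psi$, and take $d=c$. For small $y\ge0$, we have $\partial_zF(0,y,0)=0$. The other two partial derivatives vanish at $(0,y,0)$ exactly when

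$$
a\,\psi_1(0,y)+b\,\psi_1(0,-y)=2c\,\psi_1(0,0),\qquad a\,\psi_2(0,y)=b\,\psi_2(0,-y). \tag{1}
$$

It suffices to solve (1) with $a,b,c>0$ and $\max(a,b)\ne c$. Indeed, $(0,y,0)$ then maximizes $F$ by concavity. Let $\sigma\in\{\pm1\}$ be the inferior first-stage treatment. By continuity, $F(\sigma/n,\,y+1/n,\,1/n)\to V_\psi^*$. These triples have no zero entries, and their value is at most $\min\{\max(a,b),c\}<V^*$.

If $\psi_1(0,0)=0$, take $y=0$ and $(a,b,c)=(2,2,1)$. If $\psi_2(0,0)=0$, take $y=0$ and $(a,b,c)=(3,1,2)$. Otherwise put

$$
u(y)=\frac{\psi_2(0,y)}{\psi_2(0,0)},\qquad v(y)=\frac{\psi_1(0,y)}{\psi_1(0,0)},
$$

and choose

$$
a=u(-y),\qquad b=u(y),\qquad c=\tfrac12\big\{u(-y)v(y)+u(y)v(-y)\big\}. \tag{2}
$$

These numbers solve (1), and they are positive for small $y$ because $u(0)=v(0)=1$. As a function of $y$, $c$ is even and differentiable. Therefore, as $y\downarrow0$,

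$$
c=1+o(y),\qquad\text{whereas}\qquad\max(a,b)=1+|u'(0)|\,y+o(y).
$$

Since $u'(0)=\psi_{22}(0,0)/\psi_2(0,0)\ne0$, we get $\max(a,b)>c$ for small $y>0$, as required.

Suppose now that the origin is not interior to $\operatorname{dom}\psi$, and take $(a,b,c,d)=(1,1,1,2)$. A triple has $V^s=2$ only if $x<0$ and $z<0$. If $F$ were finite at such a triple, the convex set $\operatorname{dom}\psi$ would contain $(x,0)$ and $(-x,\pm z)$. These three points span a triangle with the origin in its interior, which is impossible. So $F=-\infty$ at every such triple, and $V_\psi^*$ is approached by triples with $V^s=1<V^*$. ∎

**Remark 3** (Analytic surrogates). If $\psi$ is strictly concave and real analytic near the origin, the curvature condition is unnecessary. By the proof above, consistency for $V^s$ forces $\max(a,b)=c$ in (2) for all small $y\ge0$. Since $u$ is strictly monotone, one of the analytic functions $u(y)$ and $u(-y)$ then agrees with the even analytic function $c$ on an interval. Thus $u$ is even near zero, which contradicts its strict monotonicity.

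### B. A regret identity and the proof of Theorem 3

Define

$$
Q_2(h,a)=\mathbb E[Y_1+Y_2\mid H_2=h,A_2=a],\qquad Q_1(h,a)=\mathbb E\big[\max_{a'}Q_2(H_2,a')\mid H_1=h,A_1=a\big],
$$

and let $\Delta_t=\max_aQ_t(H_t,a)-Q_t(H_t,A_t)\ge0$.

A randomized regime $p$ chooses treatment $a$ at stage $t$ with probability $p_t(a\mid H_t)$. Write $p_t=p_t(A_t\mid H_t)$ and

$$
W(p)=\mathbb E\left[\frac{(Y_1+Y_2)\,p_1p_2}{\pi_1\pi_2}\right].
$$

Then $V^s(f)$ is the value of $W$ at the deterministic regime $p_t=1[A_t=\operatorname{sign}f_t(H_t)]$.

**Lemma 1.** *For every randomized regime $p$,*

$$
V^*-W(p)=\mathbb E\left[\frac{p_1\Delta_1}{\pi_1}\right]+\mathbb E\left[\frac{p_1p_2\Delta_2}{\pi_1\pi_2}\right]. \tag{3}
$$

*Proof.* All terms below are integrable by Assumptions I and IV. Conditioning on $(H_2,A_2)$ and using $\mathbb E[p_2/\pi_2\mid H_2]=1$, we get

$$
W(p)=\mathbb E\left[\frac{p_1\max_aQ_2(H_2,a)}{\pi_1}\right]-\mathbb E\left[\frac{p_1p_2\Delta_2}{\pi_1\pi_2}\right].
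$$

In the same way, the first term on the right equals $\mathbb E[\max_aQ_1(H_1,a)]-\mathbb E[p_1\Delta_1/\pi_1]$. This proves (3) with $\mathbb E[\max_aQ_1(H_1,a)]$ in place of $V^*$. The right side of (3) is non-negative, and it vanishes for a deterministic regime that maximizes each $Q_t$. Hence the two constants coincide. ∎

*Proof of Theorem 3.* The formula $p_t(a\mid h)=\phi(af_t(h))/C_\phi$ defines a randomized regime, and $V_\psi(f)=C_\phi^2W(p)$. Lemma 1 gives $V^*_\psi\le C_\phi^2V^*$. Taking $f=nd^*$ for an optimal $\pm1$-valued regime $d^*$ and letting $n\to\infty$ gives equality, by dominated convergence.

Since $\phi$ is increasing and $\phi(0)=C_\phi/2$, we have $1[A_t=\operatorname{sign}f_t(H_t)]\le2p_t$. Comparing (3) term by term for the two regimes yields

$$
V^*-V^s(f)\le4\{V^*-W(p)\}=\frac{4}{C_\phi^2}\{V_\psi^*-V_\psi(f)\}.\qquad∎
$$

### C. Proof of Theorem 2

Write $\psi=\psi^\circ$. The letter $K$ denotes finite constants that depend only on $\mathbb P$.

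**Step 1: regularity.** The function $xr^3$ is smooth away from the origin and positively homogeneous of degree four. Its derivatives of order $k\le3$ are therefore $O(r^{4-k})$, and $\psi\in C^3(\mathbb R^2)$. With $w=(x,y)^\top\neq0$ and $e=(1,0)^\top$,

$$
\nabla^2(6r^4)=24r^2I+48ww^\top,\qquad \nabla^2(xr^3)=3x\Big(rI+\frac{ww^\top}{r}\Big)+3r\,(ew^\top+we^\top).
$$

The second matrix has operator norm at most $12r^2$, so

$$
12r^2I\preceq-\nabla^2\psi\preceq84r^2I. \tag{4}
$$

Thus $\psi$ is strictly concave. Moreover, $\psi\le25r-5r^4\le K-x^2$.

**Step 2: the conditional objective.** Put

$$
Q_\pm=Q_2(H_2,\pm1),\qquad S=Q_++Q_-,\qquad D=Q_+-Q_-,\qquad T=Q_1(H_1,1)-Q_1(H_1,-1).
$$

Then $|D|<S$ and $\mathbb E[S/\pi_1]<\infty$. With $X=A_1f_1(H_1)$ and $Z=f_2(H_2)$, we have $V_\psi(f)=\mathbb E[\Phi(X,Z)/\pi_1]$, where

$$
\Phi(x,y)=Q_+\psi(x,y)+Q_-\psi(x,-y)=24Dy+S\{x(1+r^3)-6r^4\}
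$$

is concave. Let $y_0=(D/S)^{1/3}\in(-1,1)$. Direct differentiation gives

$$
\partial_y\Phi(x,0)=24D,\qquad\partial_y\Phi(0,y_0)=0,\qquad\partial_x\Phi(0,y_0)=S+|D|. \tag{5}
$$

Since $S+|D|=2\max(Q_+,Q_-)$, we also have

$$
\mathbb E\big[A_1(S+|D|)/\pi_1\mid H_1\big]=2T. \tag{6}
$$

Let $\delta=V_\psi^*-V_\psi(f)\le1$. Then $V_\psi(f)\ge V_\psi(0)-1=-1$, and the bound $\psi\le K-x^2$ gives

$$
\mathbb E[S(1+X^2)/\pi_1]\le K. \tag{7}
$$

This also ensures that the expectations below are finite.

Define the events $B_1=\{f_1(H_1)T\le0\}$ and $B_2=\{ZD\le0\}$. Lemma 1 implies

$$
V^*-V^s(f)\le R_1+R_2,\qquad R_1=\mathbb E\big[|T|1_{B_1}\big],\qquad R_2=\mathbb E\big[|D|1_{B_2}/\pi_1\big].
$$

Fix $t\in(0,1]$. We bound each $R_j$ by modifying $f$ on $B_j$, using that no modification can raise $V_\psi$ by more than $\delta$.

**Step 3: the first stage.** On $B_1$, replace $(f_1,f_2)$ by $(t\operatorname{sign}T,\,y_0)$. This is admissible because $B_1$ is determined by $H_1$. Let $X'=A_1t\operatorname{sign}T$. Concavity and (5) give the first inequality below, and Taylor's theorem with (4) gives the second:

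$$
\Phi(X,Z)\le\Phi(0,y_0)+(S+|D|)X,
$$

$$
\Phi(X',y_0)\ge\Phi(0,y_0)+(S+|D|)X'-84St^2.
$$

Subtract, multiply by $1_{B_1}/\pi_1$, and take expectations using (6). This gives

$$
\delta\ge2\,\mathbb E\big[1_{B_1}\{t|T|-f_1(H_1)T\}\big]-Kt^2\ge2tR_1-Kt^2.
$$

**Step 4: the second stage.** Start again from $f$, and on $B_2$ replace $f_2$ by $t\operatorname{sign}D$. On $B_2$, (4) and (5) give

$$
\Phi(X,Z)\le\Phi(X,0)+24DZ\le\Phi(X,0),
$$

$$
\Phi(X,t\operatorname{sign}D)\ge\Phi(X,0)+24t|D|-42S(1+X^2)t^2.
$$

By (7), it follows that $\delta\ge24tR_2-Kt^2$.

Steps 3 and 4 together yield $V^*-V^s(f)\le\delta/t+Kt$ for all $t\in(0,1]$. Take $t=\sqrt\delta$ if $\delta>0$, and let $t\downarrow0$ if $\delta=0$. ∎
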